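# On the Reuse of Unfair Noisy Channels for Two Commitments and a Secret Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unfair noisy channel is a binary symmetric channel whose crossover probability a cheating party can choose in an interval $[\gamma,\delta]$. Crépeau, Dowsley and Nascimento found the best rate at which it yields commitments. We ask whether a commitment at that rate exhausts the channel, and show that it does not. Consider three tasks: a commitment by Alice, a commitment by Bob, and the generation of a secret key. For every non-trivial unfair channel, any two of them can be performed at their capacities on the same channel uses, and the third then has rate zero. When one party commits at capacity, we determine the exact tradeoff between the other two rates, allowing arbitrary interaction. All three rates can be brought close to capacity at once if the noise is low, or if the channel is both very noisy and very unfair. This is impossible for a very noisy fair channel. We assume that the crossover probability is unknown but constant when both parties are honest, and that the eavesdropper reads only the noiseless communication. Our protocols are not computationally efficient.

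## I. Introduction

**Commitment protocols.** A commitment [1] lets a party fix a value now and disclose it later. In a sealed-bid auction with two bidders, both have to commit, and one envelope is necessarily opened first. The second bidder must remain bound after seeing that opening. The two parties may also want a secret key for the rest of their business, and it should survive both openings.

**Noise-based cryptography.** Against unbounded adversaries, none of these goals can be reached by noiseless public communication alone. A noisy channel makes them possible. For secret keys this goes back to Wyner [2], Maurer [3] and Ahlswede and Csiszár [4], and for commitments to Crépeau and Kilian [5].

**Unfair noisy channels.** Damgård, Kilian and Salvail [6] allowed a cheater to choose the crossover probability in $[\gamma,\delta]$. They showed that such a channel gives commitments exactly when $\delta<2\gamma(1-\gamma)$, in which case it is called non-trivial.

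**Commitment capacity.** Winter, Nascimento and Imai [7] determined the commitment capacity of discrete memoryless channels. For non-trivial unfair channels, Crépeau, Dowsley and Nascimento [8] obtained the value
$$C_{\rm com}=h(\gamma)-h(\theta),\qquad \theta=\frac{\delta-\gamma}{1-2\gamma}.$$
Their converse assumes that the public conversation is independent of the channel output given the input. Later work treats reverse elastic channels [9], unstructured noise [10], several users [11] and wiretapped commitments [12]. The monotones of Wolf and Wullschleger [13] measure separately the quantities behind our three tasks. We know of no work in which the same channel uses serve commitments in both directions, or a commitment and a key.

**Our contribution.** We determine what is left of a non-trivial unfair channel after one party has committed at capacity (Theorem 3.1). What is left can be a second commitment at capacity in the opposite direction, a key at the full rate $C_{\rm key}=1-h(\delta)$, or any point on an explicit curve between the two. The converse puts no restriction on the conversation, so it also removes the assumption made in [8].

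Theorem 3.2 shows that the conflict between the three tasks almost disappears when $\gamma\to0$ or $\theta\to1/2$. The second limit depends on unfairness: a fair channel with $\delta\ge0.37$ cannot deliver even three quarters of all three capacities. Both theorems use the model of Section III, with constant honest noise and an eavesdropper who sees only the noiseless channel. We do not determine the whole three-dimensional region.

Running the protocol of [8] in both directions on the same strings does not work. Alice opens by announcing her channel input. Bob then knows about $2^{nh(\delta)}$ strings that she would find plausible, and he is constrained by only about $nh(\theta)$ hash bits. Her announcement also exposes the key. In our protocol each verifier tests only a secret sample, which the other messages do not help to predict. An opening discloses the channel strings of only a small fraction of the blocks.

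Several ingredients are borrowed:

- The two rounds of hashing come from [6], [8], and binding through typicality tests from [7].
- Spot-checking a codeword to reach rate one appears in [17], and keys that resist the exposure of some blocks in [18].
- Channel reversal and repetition blocks are due to Maurer [3]. The one-message key generation follows [4], [14].
- The converse combines the cheating sender of [8], auxiliary variables in the style of [20], the product parametrization of [15], and a variant of Mrs. Gerber's lemma [21].
- The bound for fair channels is a form of the interactive data processing inequality of [15], [16].

Section II collects tools, and Section III gives the model and the theorems. Section IV proves the direct parts and Section V the converses. Section VI lists what remains open.

## II. Preliminaries

### A. Notation

We write $X^n=(X_1,\dots,X_n)$ and $X_i^j=(X_i,\dots,X_j)$. Logarithms are in base 2, $h$ is the binary entropy function, and $a*b=a(1-b)+b(1-a)$. The binary symmetric channel with crossover probability $p$ is BSC$(p)$. Random variables are compared in statistical distance. We ignore the rounding of lengths.

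A tuple of strings is *$\nu$-typical* for a distribution if its empirical distribution differs from it by at most $\nu$ in every entry. We use Hoeffding's inequality and the following standard count. Given a pair $(S,O)$ and $\beta>0$, if $\nu$ is small and $\ell$ is large, then for every string $o$ of length $\ell$,
$$\#\{s:(s,o)\text{ is $\nu$-typical for }P_{SO}\}\le 2^{(H(S|O)+\beta/2)\ell}.\tag{1}$$

### B. Hash Functions

A random function is *$k$-universal* if its values at any $k$ distinct points are independent and uniform. A *hash function* is 2-universal unless more is specified. Independent hash functions, concatenated, form a hash function. We use the leftover-hash lemma in the following form.

**Lemma 2.1** ([19]). *Suppose that $P_{S|O}(S|O)\le2^{-b}$ except with probability $\epsilon$, and let $J$ be any $j$-bit random variable. Let $G$ be a hash function with $i$ output bits, independent of $(S,O,J)$. Then $(G(S),G,O,J)$ is within $2\epsilon+2^{(i+j-b)/2}$ of $(U,G,O,J)$, where $U$ is uniform and independent.*

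The next lemma says that a party who can predict a hash value of a string knows a short list containing the string.

**Lemma 2.2.** *Let $G$ be a hash function with $j$ output bits, independent of $\hat V$. Let $\mathcal L=\{v:\Pr[\hat V=v]\ge2^{-j}\}$, so that $|\mathcal L|\le2^j$. For every function $y$,*
$$\Pr[\hat V\notin\mathcal L,\ G(\hat V)=y(G)]\le2^{(1-j)/2}.$$

*Proof.* Put $q_y=\Pr[\hat V\notin\mathcal L,\,G(\hat V)=y\mid G]$. The probability is at most $E\max_yq_y\le(E\sum_yq_y^2)^{1/2}$. Moreover, $E\sum_yq_y^2\le\sum_{v\notin\mathcal L}\Pr[\hat V=v]^2+2^{-j}\le2^{1-j}$. ∎

## III. Problem Statement

### A. Unfair Noisy Channels

Let $0<\gamma\le\delta<1/2$. The $(\gamma,\delta)$-UNC is a BSC$(p)$ from Alice to Bob with $p\in[\gamma,\delta]$. If both parties are honest, $p$ is unknown and constant during the execution. A cheating party may choose $p$ afresh and adaptively for each use. The channel is *fair* if $\gamma=\delta$.

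We have $\theta*\gamma=\delta$, and non-triviality means $\theta<\gamma$. We assume it throughout and define $\kappa\in(0,1/2)$ by $\theta*\kappa=\gamma$. The noisiest channel then factors as
$$X\xrightarrow{\ \mathrm{BSC}(\theta)\ }Z\xrightarrow{\ \mathrm{BSC}(\kappa)\ }W\xrightarrow{\ \mathrm{BSC}(\theta)\ }Y.\tag{2}$$
Both $Z\to Y$ and $X\to W$ are BSC$(\gamma)$. So a cheating Alice can imitate this channel while knowing $Z$, and a cheating Bob can imitate it while knowing $W$. We also write
$$\tau=1-2\theta,\qquad\sigma=1-2\gamma,\qquad\rho=1-2\delta=\tau\sigma .$$

*Remark (reversal).* One use of the channel simulates one use in the opposite direction. Alice sends a uniform bit $r$, and Bob receives $r\oplus e$. To transmit $x$, he announces $x\oplus r\oplus e$, and Alice recovers $x\oplus e$. A cheating Alice learns only $x\oplus e$. A cheating Bob has seen only a bit independent of $e$, and his announcement determines an input known to him. An eavesdropper sees a uniform bit independent of $(x,e)$. The simulation is therefore perfect.

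### B. The Capacity Region

The parties have private randomness and an authenticated noiseless channel in both directions. An eavesdropper reads that channel and nothing else.

In the *commitment phase* the parties have inputs $c_A\in\{0,1\}^{k_A}$ and $c_B\in\{0,1\}^{k_B}$. They use the UNC at most $n$ times, interleaved with any finite conversation. They output keys $K_A,K_B\in\{0,1\}^k$, or abort. Two *opening phases* follow, one after the other, in either order. They may be interactive, and they use only the noiseless channel.

The protocol is *$\epsilon$-secure* if four conditions hold. The first two concern honest parties, and are required for all inputs, all $p$ and both orders.

- *Soundness.* With probability at least $1-\epsilon$, nobody aborts, $K_A=K_B$, and both inputs are accepted.
- *Secrecy.* Up to distance $\epsilon$, $K_A$ is uniform and independent of the noiseless messages of all three phases.

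The other two protect an honest party $\mathsf P$. For every commitment-phase strategy of the opponent there must be a random variable $C^*$, fixed by the end of that phase, such that the following hold for every continuation of the strategy.

- *Concealment.* Consider $C^*$, $K_{\mathsf P}$ and all that the cheater sees before $\mathsf P$ starts opening, including $\mathsf P$'s verdict if the cheater opens first. Their joint law changes by at most $\epsilon$ when $\mathsf P$'s input changes.
- *Binding.* For every input of $\mathsf P$, the probability that $\mathsf P$ accepts a value other than $C^*$ is at most $\epsilon$. This holds even if the cheater is told $K_{\mathsf P}$ and $\mathsf P$ opens first.

Including $C^*$ in the concealment condition prevents the cheater's bid from depending on the honest bid.

A triple $(R_A,R_B,R_K)$ of non-negative numbers is *achievable* if there are protocols, with $\epsilon$ negligible in $n$, whose rates $(k_A,k_B,k)/n$ are eventually at least $(R_A,R_B,R_K)$. The *capacity region* $\mathcal R$ is the closure of the set of achievable triples. By reversal, it is symmetric in $R_A$ and $R_B$.

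**Theorem 3.1.** *For every non-trivial $(\gamma,\delta)$-UNC, $\mathcal R\subseteq[0,C_{\rm com}]^2\times[0,C_{\rm key}]$. For $R_B,R_K\ge0$, the triple $(C_{\rm com},R_B,R_K)$ belongs to $\mathcal R$ if and only if, for some $q\in[0,1/2]$,*
$$R_B\le C_{\rm com}-h(q*\gamma)+h(q*\theta),\qquad R_K\le1-h(q*\delta).$$
*In particular, any two of the three rates can be at capacity together, and the third is then zero.*

The last sentence follows from the endpoints $q=1/2$ and $q=0$, and from symmetry.

**Theorem 3.2.**

*(a) For every $\epsilon\in(0,1)$ there is $\xi>0$ such that every non-trivial UNC with $\gamma<\xi$ or $\theta>1/2-\xi$ satisfies*
$$(1-\epsilon)\,(C_{\rm com},C_{\rm com},C_{\rm key})\in\mathcal R.$$

*(b) For a fair channel, every point of $\mathcal R$ satisfies*
$$R_A+R_B+(\rho^{-2}-1)R_K\le2h(\delta).$$
*Hence $\frac34(C_{\rm com},C_{\rm com},C_{\rm key})\notin\mathcal R$ when $\gamma=\delta\ge0.37$.*

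## IV. Protocol - Direct Part

Both direct statements come from one construction.

**Proposition 4.1.** *Let $X$ be any random variable in $\{0,1\}^L$, and obtain $Z,W,Y$ by applying (2) to each bit. Let $V$ be obtained from $Y$ through any channel with finite output alphabet. Then*
$$\tfrac1L\big(I(X;Z|W),\ I(Y;W|ZV),\ I(X;V)\big)\in\mathcal R .$$

### A. The Protocol

By continuity we may assume that $P_X$ and $P_{V|Y}$ are strictly positive and that the three rates are positive. Put
$$S_A=X,\qquad S_B=Y,\qquad O_A=(Z,V),\qquad O_B=(W,V).$$
Thus $S_{\mathsf P}$ is a party's own letter, and $O_{\mathsf P}$ is what that party can know when cheating. For a party $\mathsf P$ with opponent $\mathsf Q$, let
$$a_{\mathsf P}=H(S_{\mathsf P}|O_{\mathsf P}),\qquad b_{\mathsf P}=H(S_{\mathsf P}|O_{\mathsf Q}).$$
The Markov chain $X-Z-W-Y-V$ gives $b_A-a_A=I(X;Z|W)$ and $b_B-a_B=I(Y;W|ZV)$.

The square matrices $P_{Y|Z}$, $P_{X|W}$ and $P_{Y|Z,V=v}$ are invertible, since each is a tensor power of a BSC matrix multiplied by positive diagonal matrices. Fix a constant $D$ with the following property: if one of these channels maps a vector to one with all entries at most $3\nu$ in absolute value, then all entries of the original vector are at most $D\nu$ in absolute value.

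We choose a small $\beta>0$, then a sufficiently small $\nu>0$, then a sufficiently small $\eta>0$. The block length $\ell$ tends to infinity. Define
$$\mathcal T_{\mathsf P}(o)=\{s:(s,o)\text{ is $D\nu$-typical for }(S_{\mathsf P},O_{\mathsf P})\}.$$
By (1), this set has at most $2^{(a_{\mathsf P}+\beta/2)\ell}$ elements. Call a function *spread for $\mathsf P$* if, for every $o$, it maps fewer than $\ell$ elements of $\mathcal T_{\mathsf P}(o)$ to any one value.

**One block.** An abort ends the whole protocol, and malformed messages cause an abort.

1. Alice sends independent letters $X^\ell$ with law $P_X$. Bob obtains $Y^\ell$ and aborts unless it is $\nu$-typical for $P_Y$. He draws $V^\ell$ letter by letter from $P_{V|Y}$.
2. Bob sends a hash function $g$ with $(H(V|X)+\beta)\ell$ output bits, and the value $g(V^\ell)$. Alice lets $\hat V$ be the unique string with this value such that $(X^\ell,\hat V)$ is $\nu$-typical, or $\bot$ if there is no unique such string. She sends a hash function $g'$ with $\eta\ell$ output bits, and Bob answers $g'(V^\ell)$. She aborts unless $\hat V\ne\bot$ and the answer equals $g'(\hat V)$. The string $\hat V$ is her *copy* of $V^\ell$.
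3. Each party $\mathsf P$ chooses an $\ell$-universal function $F_{\mathsf P}$ with $(a_{\mathsf P}+\beta)\ell$ output bits, and sends it together with $F_{\mathsf P}(S_{\mathsf P}^\ell)$. The opponent aborts unless $F_{\mathsf P}$ is spread for $\mathsf P$. The opponent then sends a hash function $G_{\mathsf P}$ with $\eta\ell$ output bits, and $\mathsf P$ answers $G_{\mathsf P}(S_{\mathsf P}^\ell)$.
4. Each party $\mathsf P$ sends a hash function $\mathsf{Ext}_{\mathsf P}$ with $(b_{\mathsf P}-a_{\mathsf P}-3\beta)\ell$ output bits. Its *pad* is $\mathsf{Ext}_{\mathsf P}(S_{\mathsf P}^\ell)$. Bob also sends a hash function $\mathsf{Ext}_K$ with $(I(X;V)-3\beta)\ell$ output bits. Each party applies it to its copy of $V^\ell$ to obtain a *key symbol*.
5. Each party secretly draws $\beta\ell/L$ independent uniform positions. These positions and the party's own letters in them form its *sample*.

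To *check* a string $s$ announced by the opponent, a party first verifies the two hash values of Step 3. It then applies the *sample test*: at the sampled positions, the triples formed from $s$, its own string and its copy of $V^\ell$, ordered as $(X,Y,V)$, must be $\nu$-typical for $P_{XYV}$.

It matters that the owner of a string chooses the long hash function $F_{\mathsf P}$. An opponent who chose it could request raw letters of the string, and use them to cheat in its own opening.

**Commitment Phase.** Let $m=\ell^3$ and $r=\beta m$. Pads and key symbols are treated as elements of binary fields, which have more than $m$ elements for large $\ell$.

1. Alice sends $\ell^3$ zeros through the UNC. Bob rounds the fraction of ones to the nearest point $\hat p$ of $[\gamma,\delta]$. From now on he flips each received bit with probability $(\delta-\hat p)/(1-2\hat p)$.
2. The parties run $m$ blocks in sequence, with fresh randomness.
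3. Each party $\mathsf P$ encodes $c_{\mathsf P}$ with a Reed–Solomon code of length $m$ and dimension $m-4r$. It adds its $m$ pads to the codeword and sends the sum $d_{\mathsf P}$.
4. Each party multiplies its vector of key symbols by a fixed $(m-2r)\times m$ matrix in which any $m-2r$ columns are independent. The result is its key.

**Opening Phase.**

1. The opener $\mathsf P$ announces $c_{\mathsf P}$.
2. The verifier chooses $r$ random blocks among those not used in an earlier opening.
3. The opener announces its strings in these $r$ blocks.
4. The verifier checks each string, and tests that its pad agrees with $d_{\mathsf P}$ and the encoding of $c_{\mathsf P}$.

### B. Security of One Block

Let $\mathsf P$ be honest and $\mathsf Q$ a cheater. We make the cheater stronger in two ways.

First, we reveal to it all noise in excess of BSC$(\gamma)$, including Bob's extra flips. A cheating Alice thus knows a string $z$ from which $Y^\ell$ arises through BSC$(\gamma)$. A cheating Bob sees the image $W^\ell$ of $X^\ell$ through BSC$(\gamma)$.

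Second, we give the cheater $\mathsf P$'s copy of $V^\ell$, provided $\mathsf P$ has not aborted by the end of Step 2. If $\mathsf P$ aborts, we define its pad to be a fresh uniform string.

**Lemma 4.2.** *Up to errors of $2^{-\Omega(\ell)}$, the following hold.*

*(i) $\mathsf P$'s pad is uniform and independent of the pair formed by the cheater's view and $\mathsf P$'s sample.*

*(ii) The cheater's view at the end of the block determines a value $e^*$ with this property. Even if given $\mathsf P$'s pad, the cheater cannot pass the check with a string $s$ such that $\mathsf{Ext}_{\mathsf Q}(s)\neq e^*$.*

*Proof.* Below, $c$ denotes positive constants that do not depend on $\eta$.

Suppose first that Alice cheats. If $z$ is not $D\nu$-typical for $P_Z$, then the expected empirical distribution of $Y^\ell$ differs from $P_Y$ by more than $3\nu$ in some entry. Bob then aborts except with probability $2^{-c\ell}$. So we may assume that $z$ is $D\nu$-typical.

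Suppose instead that Bob cheats. Apply Lemma 2.2 conditionally on his view just before $g'$ is chosen. This view determines a list $\mathcal L$ of at most $2^{\eta\ell}$ strings such that, except with probability $2^{(1-\eta\ell)/2}$, Alice aborts or $\hat V\in\mathcal L$. At this cost we may assume that she aborts whenever $\hat V\notin\mathcal L$.

Let the *base observation* $O$ be $(z,V^\ell)$ in the first case and $W^\ell$ in the second. Given $O$, the letters of $S_{\mathsf P}^\ell$ are independent. The variable $-\log P(S_{\mathsf P}^\ell|O)$ is a sum of $\ell$ independent bounded terms. Its mean is at least $(b_{\mathsf P}-\beta/4)\ell$ when $\nu$ is small. Hence
$$P(S_{\mathsf P}^\ell|O)\le2^{-(b_{\mathsf P}-\beta/2)\ell}\quad\text{except with probability }2^{-c\ell}.\tag{3}$$

Apart from independent randomness, the cheater's view is a function of $O$, of $F_{\mathsf P}(S_{\mathsf P}^\ell)$, and of at most $3\eta\ell$ bits of *short data*. The short data consist of $G_{\mathsf P}(S_{\mathsf P}^\ell)$, a bit saying whether $\mathsf P$ aborted in Steps 1–2, and, when $\mathsf P$ is Alice, the index of $\hat V$ in $\mathcal L$.

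(i) The function $\mathsf{Ext}_{\mathsf P}$ is chosen after all these values are fixed. Apply Lemma 2.1 with $J$ consisting of $F_{\mathsf P}(S^\ell_{\mathsf P})$, the short data and the sampled letters. Together, $J$ and the pad have at most $(b_{\mathsf P}-\beta+3\eta)\ell$ bits. So (3) proves the claim for $\eta<\beta/6$.

(ii) Let $o=(z,V^\ell)$ if Alice cheats, and $o=(W^\ell,\hat V)$ if Bob cheats. Let $\mathcal E$ be the event that the cheater passes the sample test with some $s\notin\mathcal T_{\mathsf Q}(o)$. We change the experiment twice.

First, the cheater guesses the short data at random instead of receiving them. We evaluate $\mathcal E$ as though the guess were correct, using the guessed $\hat V$ in both $o$ and the test. This lowers the probability of $\mathcal E$ by a factor of at most $2^{3\eta\ell}$.

The event now involves $S_{\mathsf P}^\ell$ only through $O$, the sample, and the pair $(F_{\mathsf P}(S_{\mathsf P}^\ell),\mathsf{Ext}_{\mathsf P}(S_{\mathsf P}^\ell))$. This pair is a hash value of $(b_{\mathsf P}-2\beta)\ell$ bits. Our second change replaces it by an independent uniform string. By (3) and Lemma 2.1, with $J$ the sampled letters, this costs $2^{-c\ell}$.

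Now $(s,o)$ is independent of $S_{\mathsf P}^\ell$ and of the sampled positions, given $O$. Let $\pi$ be the empirical distribution of $(s,o)$. Apply Hoeffding's inequality to the letters of $S_{\mathsf P}^\ell$, and then to the sampled positions. Except with probability $2^{-c\ell}$, the distribution seen in the sample test is within $2\nu$, in every entry, of
$$\sum_{z'}\pi(x,z',v)\,P_{Y|ZV}(y|z',v)\qquad\text{or}\qquad\sum_w\pi(y,w,v)\,P_{X|W}(x|w),$$
according to whether Alice or Bob cheats.

If $\pi$ is replaced by the true law of $(S_{\mathsf Q},O_{\mathsf Q})$, these expressions equal $P_{XYV}$. By the choice of $D$, passing the test therefore forces $s\in\mathcal T_{\mathsf Q}(o)$. So in the original experiment $\Pr[\mathcal E]\le2^{3\eta\ell+1-c\ell}$, which is exponentially small for $\eta<c/4$.

Since $F_{\mathsf Q}$ is spread, fewer than $\ell$ elements of $\mathcal T_{\mathsf Q}(o)$ have the announced value of $F_{\mathsf Q}$. They are fixed before $\mathsf P$ chooses $G_{\mathsf Q}$. Except with probability $\ell^22^{-\eta\ell}$, at most one of them also has the announced value of $G_{\mathsf Q}$. Let $e^*$ be its image under $\mathsf{Ext}_{\mathsf Q}$, or zero if there is no unique such element. ∎

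### C. Proof of Proposition 4.1

*Soundness.* Except with probability $2e^{-2\ell}$ we have $|\hat p-p|\le1/\ell$. The crossover probability after Bob's flips is then within $1/\ell$ of $\delta$. Condition on such a $\hat p$.

All typicality tests succeed except with probability $2^{-\Omega(\ell)}$, and by (1) Alice decodes $\hat V=V^\ell$ with the same confidence. A union bound over $o$, hash values and $\ell$-element subsets shows that $F_{\mathsf P}$ fails to be spread with probability at most $2^{O(\ell)}2^{-\beta\ell^2/2}$. There are only $\ell^3$ blocks, so the total error is $2^{-\Omega(\ell)}$.

*Secrecy.* Ignore the negligible event of an abort, and apply Lemma 2.1 three times in each block.

1. The three hash values of $X^\ell$, including the pad, have total rate $b_A-2\beta+\eta$. Since $H(X|YV)\ge b_A$, they may be replaced by uniform strings independent of $(Y^\ell,V^\ell)$.
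2. Since $H(Y|V)\ge b_B$, the three hash values of $Y^\ell$ may likewise be replaced by uniform strings independent of $V^\ell$.
3. The three hash values of $V^\ell$, including the key symbol, have total rate $H(V)-2\beta+\eta$. So they are jointly uniform.

Up to $2^{-\Omega(\ell)}$, the key symbol is therefore uniform and independent of the block's transcript and both pads. The blocks are independent, and the $2r$ opened blocks are chosen independently of their contents. Given everything in the opened blocks and all public messages, the other $m-2r$ key symbols are still uniform. By the choice of the matrix, so is the key.

*Concealment.* Let $e_j^*$ be the value of Lemma 4.2(ii) in block $j$, and let $w^*=d_{\mathsf Q}-(e_1^*,\dots,e_m^*)$. At most one codeword is at distance less than $2r$ from $w^*$. Let $C^*$ be its message, or zero if there is none.

Apply Lemma 4.2(i) to each block in turn, letting the cheater simulate the other blocks. This replaces all of $\mathsf P$'s pads by independent uniform strings, at a cost of $m2^{-\Omega(\ell)}$. Then $d_{\mathsf P}$ is uniform and independent of the strengthened views and the samples, whatever $c_{\mathsf P}$ is. The variables $C^*$ and $K_{\mathsf P}$, and $\mathsf P$'s verdict, are computed from these data and independent randomness.

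*Binding.* Fix $c_{\mathsf P}$ and a block $j$. A cheater who has $\mathsf P$'s pad and copy of $V^\ell$ in block $j$ can simulate the rest of the protocol, including $K_{\mathsf P}$. It can also simulate $\mathsf P$'s opening, unless that opening uses block $j$. So Lemma 4.2(ii) applies to every block that $\mathsf P$ has not opened. Except with probability $m2^{-\Omega(\ell)}$, each such block can pass its check only with the pad $e_j^*$.

Suppose the cheater announces a value other than $C^*$. Its codeword differs from $w^*$ in at least $2r$ blocks, and $\mathsf P$ has opened at most $r$ of them. The random choice of $r$ blocks misses all the others with probability at most $(1-\beta)^r$.

*Rates.* The protocol uses the channel $n=\ell^3+L\ell^4$ times, and other values of $n$ are handled by leaving $o(n)$ uses idle. The error is $2^{-\Omega(n^{1/4})}$. The rates tend to
$$\frac{(1-4\beta)(b_{\mathsf P}-a_{\mathsf P}-3\beta)}L\quad(\mathsf P=A,B)\qquad\text{and}\qquad\frac{(1-2\beta)(I(X;V)-3\beta)}L .$$
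Letting $\beta\to0$ completes the proof. ∎

### D. Choice of the Parameters

For every choice of $X$ and $V$,
$$I(Y;W|ZV)=I(Y;W|Z)-I(V;W|Z)=LC_{\rm com}-I(V;W|Z).\tag{4}$$

**Direct part of Theorem 3.1.** Take $L=1$ and $X$ uniform, and obtain $V$ from $Y$ through BSC$(q)$. Then
$$I(X;Z|W)=C_{\rm com},\qquad I(V;W|Z)=h(q*\gamma)-h(q*\theta),\qquad I(X;V)=1-h(q*\delta).$$
Proposition 4.1 and (4) give the claim. ∎

**Proof of Theorem 3.2(a).** For small $\gamma$, use the same choice with a fixed $q\in(0,1/4)$ such that $h(2q)\le\epsilon$. Once $\delta\le q$, the key rate is at least $1-\epsilon$. Bounding the derivative of $h$ gives
$$h(q*\gamma)-h(q*\theta)\le(\gamma-\theta)\log\frac1q,\qquad C_{\rm com}\ge(\gamma-\theta)\log\frac{1-\gamma}{\gamma}.$$
So Bob's relative loss tends to zero as $\gamma\to0$, uniformly in $\theta$.

For $\theta\to1/2$, that is $\tau\to0$, we write bits as signs and measure information in nats. Fix $L$. Let $X$ be uniform on the two constant strings of length $L$, and let $V$ be the sum of the $L$ signs of $Y$. All estimates below are uniform in $\sigma<\tau$.

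Let $\Phi(s^2)$ be the mutual information between $X$ and its image under BSC$((1-s)/2)$. This quantity is even and analytic in $s$ near zero, and $\Phi(0)=0$, $\Phi'(0)=L/2$. Its case $L=1$ gives $C_{\rm com}\sim(\tau^2-\sigma^2)/2$ and $C_{\rm key}\sim\rho^2/2$. Since $V$ is a sufficient statistic for $X$,
$$I(X;Z|W)=\Phi(\tau^2)-\Phi(\sigma^2)\sim LC_{\rm com},\qquad I(X;V)=\Phi(\rho^2)\sim LC_{\rm key}.$$

It remains to bound $I(V;W|Z)$. Let $P_0$ be the law of a sum of $L$ uniform signs. Expanding $\prod_j(1+\tau w_jy_j)$ gives
$$P(v|w)=P_0(v)\Big(1+\frac{\tau v}{L}\sum_jw_j+O(\tau^2)\Big).$$
Given $Z$, the signs of $W$ are independent, with variance $\Delta=1-\sigma^2/\tau^2$. Also $\Pr[W\neq Z\mid Z]\le L\Delta$, so the remainder term has conditional variance $O(\tau^4\Delta)$. Hence
$$\mathrm{Var}\big(P(v|W)\mid Z\big)\le P_0(v)^2\,\tau^2\Delta\,\big(v^2/L+O(\tau)\big).$$
Relative entropy is at most the $\chi^2$-divergence, and $\sum_vP_0(v)v^2=L$. Therefore
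$$I(V;W|Z)\le E\sum_v\frac{\mathrm{Var}(P(v|W)\mid Z)}{P(v|Z)}\le(1+o(1))(\tau^2-\sigma^2)=(2+o(1))C_{\rm com}.$$
By (4), Bob's rate is at least $(1-2/L-o(1))C_{\rm com}$. Choose $L>2/\epsilon$, and then $\tau$ small. ∎

## V. Converse

In this section $(X,Z,W,Y)$ is the chain (2) with $X$ a uniform bit, and bits are written as signs when they appear in formulas.

**Lemma 5.1.** *Let $(R_A,R_B,R_K)\in\mathcal R$ and $\xi>0$. There is a finite random variable $T$ with*
$$P(t|x,z,w,y)=\lambda_t(1+u_tx)(1+v_ty),\qquad\lambda_t\ge0,\quad u_t,v_t\in[-1,1],\tag{5}$$
*such that*
$$R_A\le C_{\rm com}-I(T;Z|W)+\xi,\qquad R_B\le C_{\rm com}-I(T;W|Z)+\xi,$$
$$R_K\le\min\{I(T;X),C_{\rm key}\}+\xi .$$
*For a fair channel, the same $T$ also satisfies $R_K\le I(X;Y)-I(X;Y|T)+\xi$.*

*Proof.* Consider an $\epsilon$-secure protocol with $\epsilon\to0$ and rates close to the given triple. Run it honestly with $p=\delta$ and independent uniform inputs $C_A,C_B$. Let $\Omega_A$ and $\Omega_B$ be the parties' inputs and random tapes.

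Take independent copies $(X_i,Z_i,W_i,Y_i)$ of the chain. Realize the $i$th channel use by having Alice announce the XOR of her channel input with $X_i$. Adding this announcement to $Z_i,W_i,Y_i$ gives the successive noisy versions of her input. The announcements are uniform and independent of the real execution, so revealing them does not affect security.

The commitment phase is now a noiseless conversation $M_0$ between parties holding $(\Omega_A,X^n)$ and $(\Omega_B,Y^n)$. Put $M=(M_0,K_A)$. The conditional probability of any value of $M_0$, or of $M$, is a function of $(\Omega_A,X^n)$ times a function of $(\Omega_B,Y^n)$. Given either $M_0$ or $M$, we thus have the Markov chain
$$\Omega_A-X^n-Z^n-W^n-Y^n-\Omega_B.\tag{6}$$

*The commitments.* A cheating Bob can reproduce this execution while knowing $W^n$. Concealment and the continuity of conditional entropy give $H(C_A|W^nM)\ge k_A-o(n)$.

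A cheating Alice can reproduce the execution while knowing $Z^n$. She can then draw a second copy of $(\Omega_A,X^n)$ from its conditional law given $(Z^n,M_0)$. Let $C_A'$ be the input in this copy. By (6), each of the two copies has the honest joint law with Bob's view.

Soundness and binding imply that each of $C_A$ and $C_A'$ equals $C^*$ except with probability $2\epsilon$. Fano's inequality then gives $H(C_A|Z^nM)\le1+4\epsilon k_A$. By (6),
$$k_A-o(n)\le I(C_A;Z^n|W^nM)\le I(X^n;Z^n|W^nM).$$
The same argument with the roles exchanged gives $k_B-o(n)\le I(Y^n;W^n|Z^nM)$.

Let $T_i=(M,Z^{i-1},W_{i+1}^n)$. For $j\ne i$, either of $Z_j$ and $W_j$ makes $X_j$ and $Y_j$ conditionally independent. Hence $P(t_i|x_i,z_i,w_i,y_i)$ is a function of $x_i$ times a function of $y_i$. Choose $N$ uniformly in $\{1,\dots,n\}$, set $T=(N,T_N)$, and identify the single-letter chain with the $N$th copy. Then (5) holds.

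The chain rule gives $H(Z^n|W^nM)\le\sum_iH(Z_i|W_iT_i)$, while $H(Z^n|X^nW^nM)=nH(Z|XW)$. So
$$\tfrac1nI(X^n;Z^n|W^nM)\le H(Z|WT)-H(Z|XW)=C_{\rm com}-I(T;Z|W).$$
Expanding $H(W^n|Z^nM)$ from the last coordinate gives the bound on $R_B$, with the same $T$.

*The key.* A conversation does not increase the conditional mutual information between the parties [3], [4]. Therefore
$$nI(X;Y)\ge I(\Omega_AX^n;\Omega_BY^n|M_0)\ge I(K_A;\Omega_BY^n|M_0)+I(X^n;Y^n|M).$$
By secrecy, soundness and Fano's inequality, the first term on the right is at least $k-o(n)$. Thus
$$k-o(n)\le nI(X;Y)-I(X^n;Y^n|M),\tag{7}$$
which gives the bound $C_{\rm key}$.

By (6), $I(X^n;Y^n|M)=I(X^n;Z^n|M)-I(X^n;Z^n|Y^nM)$. We bound the two terms separately:
$$I(X^n;Z^n|M)\ge\sum_iI(X_i;Z_i|MZ^{i-1})\ge n\big(H(X|T)-H(X|Z)\big),$$
$$I(X^n;Z^n|Y^nM)\le nH(Z|Y)-nH(Z|XY)=n\big(H(X|Y)-H(X|Z)\big).$$
Substituting in (7) gives $k-o(n)\le nI(T;X)$.

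For a fair channel, $Z=X$ and $W=Y$. Expanding $X^n$ forwards and $Y^n$ backwards, and keeping only the diagonal terms, gives $I(X^n;Y^n|M)\ge\sum_iI(X_i;Y_i|T_i)$. With (7), this proves the last assertion. ∎

**Converse of Theorem 3.1.** The inclusion in the box follows at once from the lemma. Now let $R_A=C_{\rm com}$.

Given $T=t$, the law of the chain is its original law multiplied by
$$\frac{(1+u_tx)(1+v_ty)}{1+\rho u_tv_t}.$$
This depends continuously on $(u_t,v_t)\in[-1,1]^2$, because $\rho<1$. Write $I(T;Z|W)$, $I(T;W|Z)$ and $I(T;X)$ as averages of relative entropies over $t$. Each is then the expectation of a fixed continuous function of $(u_T,v_T)$. Call these functions $f_A$, $f_B$ and $f_K$.

Let $\xi\to0$ and pass to a weak limit $(u,v)$ of the pairs $(u_T,v_T)$. We obtain
$$Ef_A=0,\qquad R_B\le C_{\rm com}-Ef_B,\qquad R_K\le Ef_K .$$
Since $P(z|w,t)$ is proportional to $P(z|w)(1+\tau u_tz)$, the function $f_A$ is positive whenever $u\ne0$. Hence $u=0$ almost surely.

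When $u=0$, the conditional means of $Y,W,Z,X$ are $v,\tau v,\sigma v,\rho v$. Put
$$\varphi(x)=1-h\Big(\frac{1-x}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)} .$$
Then $f_B(0,v)=\varphi(\tau v)-\varphi(\sigma v)$ and $f_K(0,v)=\varphi(\rho v)$. Both are even in $v$.

On $[0,1]$, the first of these is a convex function of the second. Indeed, their derivatives are power series in $v$ with positive coefficients. The ratio of corresponding coefficients is
$$\frac{\tau^{2j}-\sigma^{2j}}{\rho^{2j}}=\tau^{-2j}\big((\tau/\sigma)^{2j}-1\big),$$
which increases with $j$. The ratio of the derivatives is an average of these numbers, with weights that move toward larger $j$ as $v$ grows. So it increases with $v$.

Choose $v_0\in[0,1]$ with $\varphi(\rho v_0)=Ef_K$. Jensen's inequality gives $Ef_B\ge\varphi(\tau v_0)-\varphi(\sigma v_0)$. With $q=(1-v_0)/2$, these are the two inequalities of the theorem. ∎

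**Proof of Theorem 3.2(b).** We work in nats and take $T$ from Lemma 5.1. Put $\omega_t=\rho u_tv_t$. Summing (5) over $t$ gives $\sum_t\lambda_t=1$ and $\sum_t\lambda_t\omega_t=0$. Also
$$P(t)=\lambda_t(1+\omega_t),\quad P(t|x)=\lambda_t(1+u_tx)(1+\rho v_tx),\quad P(t|y)=\lambda_t(1+\rho u_ty)(1+v_ty).$$

Let $J_1=E\ln(1+u_TX)$ and $J_\rho=E\ln(1+\rho u_TY)$. Define $J_1'$ and $J_\rho'$ by exchanging $(u,X)$ with $(v,Y)$. Then
$$I(T;X|Y)=J_1-J_\rho,\qquad I(T;Y|X)=J'_1-J'_\rho,$$
$$I(X;Y)-I(X;Y|T)=J_\rho+J_\rho'-\sum_t\lambda_t(1+\omega_t)\ln(1+\omega_t)\le J_\rho+J'_\rho ,$$
where the last step is Jensen's inequality.

Expanding $(1+x)\ln(1+x)$ and using $\sum_t\lambda_t\omega_t=0$, we find for $s\in\{1,\rho\}$ that
$$J_s=\sum_t\lambda_t\sum_{j\ge1}\frac{(su_t)^{2j}}{2j}\Big(\frac1{2j-1}-\frac{\omega_t}{2j+1}\Big).$$
Every term is non-negative, so $J_\rho\le\rho^2J_1$. Likewise $J_\rho'\le\rho^2J_1'$. Hence
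$$I(T;X|Y)+I(T;Y|X)\ge(\rho^{-2}-1)\big(I(X;Y)-I(X;Y|T)\big).$$
Lemma 5.1 with $\xi\to0$ gives the stated inequality.

Finally, suppose that $\frac34(C_{\rm com},C_{\rm com},C_{\rm key})\in\mathcal R$. In bits, the inequality gives $(\rho^{-2}-1)C_{\rm key}\le\frac23h(\delta)\le\frac23$. But $C_{\rm key}\ge\rho^2/(2\ln2)$, and $(1-\rho^2)/(2\ln2)>2/3$ when $\delta\ge0.37$. ∎

## VI. Final Remarks

We have determined the two faces of $\mathcal R$ on which a party commits at capacity. The rest of the boundary is open, including the best pairs $(R_A,R_B)$ at full key rate.

Time-sharing between the two faces does not give the whole region. As $\theta\to1/2$, the three rates on those faces, each divided by its capacity, sum to at most $2+o(1)$. Theorem 3.2(a) reaches $3-o(1)$, using blocks of correlated inputs.

Our protocol decodes and verifies spreadness by exhaustive search, so an efficient version would be of interest. It is also natural to ask what survives if the honest noise varies from use to use, if the eavesdropper taps the noisy channel, or if oblivious transfer is added as a fourth task.
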